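\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmax}{l_{\max}}

\title{Local Credit Assignment Has an Exact Speed Limit\\ on Wide Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive coding networks can reproduce the updates of \emph{backpropagation} (\emph{BP}) with local computations, but the error needs $l$ steps to reach the $l$-th layer from the output. This delay is called \emph{backward locking}, and many algorithms try to avoid it with direct or learned feedback. Whether any of them can do so while staying close to BP has been open. In this work, we settle the question for wide networks with Gaussian weights. We let every neuron know all its incoming and outgoing weights, compute without limits, and broadcast a bounded amount of information to the whole network. For a class of architectures that includes convolutional, recurrent, and residual networks, we determine exactly the best cosine similarity with the BP error that any such algorithm reaches in $T$ steps. In fully connected, convolutional, and recurrent networks with an unpredictable output error, it is zero before step $l$, so the schedule of zero-divergence inference learning is optimal to the step. In residual networks, its square is the probability that a random path crosses at most $T$ branches. With a scalar output and learned feedback, it decays geometrically in the number of steps saved. For the backward pass, the delay remains linear in the depth until the communication is of the order of the number of synapses.
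\end{abstract}

\section{Introduction}

\emph{Predictive coding networks} (\emph{PCNs}) describe the cortex as a hierarchy of neurons that exchange predictions and prediction errors \cite{rao}. Their learning rule is local, and it approximates backpropagation (BP) \cite{whittington}. A variant, \emph{zero-divergence inference learning} (\emph{Z-IL}), reproduces BP exactly on fully connected networks \cite{song}. Salvatori et al.\ \cite{salvatori} extended this result to convolutional and recurrent networks (CNNs and RNNs).

Z-IL, however, inherits the delay of BP: the $l$-th layer from the output waits $l$ steps for its error. This \emph{backward locking} \cite{jaderberg} limits parallel hardware, and it forces a biological circuit to hold its state until the error arrives. Salvatori et al.\ remark that their number of steps is minimal, because information has to cross the network. This argument assumes that only adjacent layers communicate. Brains have long-range projections, and many algorithms use them to reach all layers at once \cite{nokland,casnici,dfp}. It is therefore natural to ask how close to BP \emph{any} local algorithm can get in $T$ steps, if the wiring is unrestricted.

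Distance and counting arguments do not answer this. With broadcast, every neuron hears every other neuron after one step. Moreover, the network as a whole may send far more bits than it takes to write down the error vector.

In the present work, we answer the question exactly, in the limit of large width. This is also the regime in which standard predictive coding has been found to approach BP \cite{innocenti}. In this limit, every vector that a network computes splits into orthogonal \emph{levels}, according to the number of weight matrices that separate it from the new data. We prove that $T$ steps give access to the levels up to $T$, and to nothing above them.

Our contributions are the following.
\begin{itemize}
\item We give a formula for the best cosine similarity that a $T$-step local algorithm can reach with any vector computed by a wide network (Theorem~\ref{thm:main}). It covers forward and backward passes, nonlinearities, and shared weights. The upper bound holds for all algorithms within a communication budget, and a constant number of bits per neuron suffices to approach it.
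\item We deduce that Z-IL is optimal to the step on fully connected networks, CNNs, and RNNs. We also compute the exact trade-off between time and accuracy for residual networks, and for networks with a scalar output and learned feedback.
\item We show that, for the backward pass, any amount of communication that is subquadratic in the width saves at most a factor of two in time (Theorem~\ref{thm:band}). Quadratic communication removes the delay.
\end{itemize}

\section{Preliminaries}

We first recall BP and Z-IL, and then define the algorithms that we compare them with. All layers have width $n$, unless stated otherwise. We write $|\cdot|$ for the Euclidean norm and $\odot$ for the entrywise product, and we set $\cos(0,v)=0$. All limits are taken as $n\to\infty$, with the architecture fixed.

\subsection{ANNs trained with BP}

As in \cite{salvatori}, layer $0$ of an artificial neural network (ANN) is the output, and layer $\lmax$ is the input. For a Lipschitz activation $f$, the activities, error terms, and weight updates are
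\begin{equation}\label{eq:bp}
y^{l}=W^{l+1}f(y^{l+1}),\qquad
\delta^{l}=f'(y^l)\odot (W^{l})^\top\delta^{l-1},\qquad
\Delta W^{l+1}\propto\delta^l f(y^{l+1})^\top ,
\end{equation}
where $\delta^0$ is the output error. If a learning rule replaces $\delta^l$ by another vector $\hat v$, then the cosine similarity between its update and that of BP is $\cos(\hat v,\delta^l)$. To first order, this is also the fraction of BP's loss decrease that it obtains with an update of the same size.

\subsection{PCNs trained with Z-IL}

A PCN has error nodes $\varepsilon^l_t$, which evolve with the inference time $t$. Under Z-IL, they satisfy
\[
\varepsilon^0_0=\delta^0,\qquad \varepsilon^l_l=f'(y^l)\odot(W^l)^\top\varepsilon^{l-1}_{l-1};
\]
see \cite[Lemma A.4]{salvatori}. Hence, $\varepsilon^l_l=\delta^l$, and the weights into layer $l$ are updated at time $t=l$.

\subsection{Local algorithms}

Let $W^1,\dots,W^m$ be $n\times n$ matrices with independent $N(0,1/n)$ entries. Each index $i\le n$ also carries two independent standard Gaussian vectors of fixed positive dimension. The \emph{static seed} $a_i$ stands for what is known in advance, such as biases and readout weights. The \emph{fresh seed} $s_i$ stands for the data that arrive when the clock starts.

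There are $n$ \emph{units}. Unit $i$ holds row $i$ and column $i$ of every weight matrix. It thus hosts the $i$-th neuron or channel of every layer, at all positions and times. Every weight is known at both of its endpoints, as in a PCN with symmetric feedback. Units have unlimited memory and computing power, and they share randomness.

In one \emph{step}, all units simultaneously broadcast a message. It may be any function of the sender's weights and of everything that is public. A \emph{local algorithm} with \emph{bandwidth} $b$ has three stages.

\smallskip\noindent\textbf{Advice: }At most $nb$ bits are published. They are an arbitrary function of $a$ and of all the matrices $W^j+\sigma\widetilde W^j$, where the $\widetilde W^j$ are independent copies of the $W^j$, and $\sigma$ may tend to zero. This models feedback weights that were learned, at any cost, from slightly outdated forward weights.

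\smallskip\noindent\textbf{Preparation: }The static seeds are public, and the units take any number of steps.

\smallskip\noindent\textbf{Inference: }The fresh seeds become public, and the units take $T$ more steps. The \emph{output} $\hat v\in\mathbb R^n$ is any function of the public data.

\smallskip
Message lengths are fixed in advance, and each unit sends at most $b$ bits in total. Up to rounding, BP, Z-IL, any fixed number of inference iterations, and direct feedback alignment are local algorithms with $b=O(\log n)$. Random feedback matrices are free, as part of the shared randomness. So is any private state that a unit builds from its own weights and from what it has heard.

\section{Wide Neural Networks}

We now describe the wide limit, define its levels, and state the main result.

\subsection{Programs and Their Limits}

Following Yang \cite{yang}, a \emph{program vector} is obtained from the coordinates of the seeds by finitely many operations of two kinds:
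\begin{itemize}
\item applying a polynomially bounded Borel function entrywise to earlier vectors;
\item multiplying an earlier vector by a \emph{symbol} $A\in\{W^1,(W^1)^\top,\dots,W^m,(W^m)^\top\}$.
\end{itemize}
The vector is \emph{static} if $s$ is not used. The activities and error terms of all networks in this paper are program vectors.

We describe a typical entry of every program vector on a single probability space. It carries standard Gaussian vectors $a$ and $s$, and a countable supply of further independent standard Gaussians. For each symbol $A$, we build an isonormal process $G_A$, that is, a linear isometry from an $L^2$ space into centered, jointly Gaussian variables. Whenever we extend some $G_A$, we map an orthonormal basis of the new directions to unused Gaussians from the supply.

Let $\mathcal S_0$ be the $\sigma$-field generated by $a$. Given $\mathcal S_r$, extend all $G_A$ to $L^2(\mathcal S_r)$, and let $\mathcal S_{r+1}$ be generated by $\mathcal S_r$ and their values. Let $\F_{-1}$ be generated by all the $\mathcal S_r$, and let $\F_0$ be generated by $\F_{-1}$ and $s$. For $t\geq0$, define \emph{level} $t$ as
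\[
\Hs_t=L^2(\F_t)\ominus L^2(\F_{t-1}).
\]
Extend all $G_A$ to $\Hs_t$, and let $\F_{t+1}$ be generated by $\F_t$ and the new values. These values are independent of $\F_t$. Thus, $G_A$ maps $\Hs_t$ into $\Hs_{t+1}$. Its adjoint $G_A^*$ maps $\Hs_{t+1}$ into $\Hs_t$ and vanishes on $\Hs_0$. Both operators preserve $L^2(\F_{-1})$.

The \emph{limit} $Z^v$ of a program vector $v$ is defined recursively. Seeds correspond to the coordinates of $a$ and $s$, functions are applied to the limits of their arguments, and
\begin{equation}\label{eq:limit}
Z^{Av}=\hat A Z^v,\qquad\text{where}\quad \hat A=G_A+G^*_{A^\top}.
\end{equation}
By Gaussian integration by parts, these two terms are the ones written $\hat Z$ and $\dot Z$ in \cite{yang}. The \emph{master theorem} of that paper states that, for program vectors $v^1,\dots,v^r$ and polynomially bounded $\psi$,
\begin{equation}\label{eq:master}
\tfrac1n{\textstyle\sum}_{i=1}^n\psi(v^1_i,\dots,v^r_i)\;\longrightarrow\;\E\,\psi(Z^{v^1},\dots,Z^{v^r})\quad\text{almost surely.}
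\end{equation}

\subsection{The Speed Limit}

For a program vector $v$ with $Z^v\ne0$, define
\[
C_v(T)=\frac{\|\E[Z^v\mid\F_T]\|_{L^2}}{\|Z^v\|_{L^2}}.
\]
So, $C_v(T)^2$ is the fraction of the energy of $v$ that is static or lies in the levels up to $T$.

\begin{theorem}\label{thm:main}
Let $v$ be a program vector whose limit is nonzero and $\F_k$-measurable, where $k\ge1$. Let $T\ge0$, $\epsilon>0$, and $\zeta=1/(6k)$.
\begin{enumerate}
\item[(i)] Every local algorithm with $T$ inference steps, $b\le n^{\zeta}$, and $\sigma^2\ge n^{-\zeta}$ satisfies
\[
\Pr\big(|\cos(\hat v,v)|>C_v(T)+\epsilon\big)\to0 .
\]
\item[(ii)] Some local algorithm with $T$ inference steps, no advice, and $b=O(1)$ satisfies
\[
\Pr\big(\cos(\hat v,v)<C_v(T)-\epsilon\big)\to0 .
\]
\end{enumerate}
\end{theorem}

The algorithms in (i) need not be programs. They may hash their weights, use error-correcting codes, or compute exact posteriors.

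\begin{proof}[Proof (Sketch)]
The full proof is in Appendix~\ref{app:main}. It has three steps.

\smallskip\noindent\textbf{Step 1: }The levels up to $T$ can be approximated by broadcasting thresholded matrix--vector products for $T$ steps. This gives (ii).

\smallskip\noindent\textbf{Step 2: }Level $t$ is spanned by \emph{chains}, in which the fresh seeds pass through $t$ weight blocks that connect disjoint groups of units. The nonlinearities survive only as diagonal gains, and the blocks are independent even if the network shares its weights.

\smallskip\noindent\textbf{Step 3: }A chain of length $t$ cannot be predicted after $t-1$ steps. Suppose that its $r$-th vector cannot be predicted before step $r$. The units that receive this vector then cannot multiply it by their weights in step $r$. The units that send it may know both their own entry and their outgoing weights, so we must show that their messages do not add up to the product. We do so by hiding a small random set of senders. A martingale argument shows that the best prediction hardly depends on any single sender, which forces it to be small. An information bound then shows that the hidden senders cannot change it.
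\end{proof}

\section{Convolutional and Recurrent Neural Networks (CNNs and RNNs)}

To study backward locking alone, we let the forward pass be static, so that it costs no time. The output error $\delta^0$ is fresh, as befits a prediction error. Call a program vector a \emph{backward pass} if it is a finite sum of terms
\begin{equation}\label{eq:term}
D_tA_tD_{t-1}\cdots A_1D_0\,s',
\end{equation}
where $s'$ is a coordinate of the fresh seeds, each $A_r$ is a transposed weight matrix, and each $D_r$ is diagonal with a bounded static program vector on its diagonal.

Let $d_r$ be the limit of that diagonal. In the limit of \eqref{eq:term}, the second term of Eq.~\eqref{eq:limit} always vanishes. Indeed, each partial product has a centered Gaussian factor that is independent of $\F_{-1}$ and the processes $G_{W^j}$, taken together. The limit is therefore
\begin{equation}\label{eq:termlimit}
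d_t\,G_{A_t}\big(d_{t-1}\cdots G_{A_1}(d_0s')\cdots\big)\in\Hs_t .
\end{equation}

\subsection{CNNs and RNNs Trained with BP}

Consider a CNN with $n$ channels, a fixed set of positions $x$, and one weight matrix for each layer and kernel offset $o$. Consider also a many-to-one RNN on a sequence of length $N$. Their error terms are
\begin{gather*}
\delta^l_x=f'(y^l_x)\odot{\textstyle\sum}_o(W^{l,o})^\top\delta^{l-1}_{x+o},\\
\delta^{N}=f'(y^N)\odot(W^{y})^\top\delta^{\mathrm{out}},\qquad
\delta^{j}=f'(y^j)\odot(W^{h})^\top\delta^{j+1}.
\end{gather*}
We say that $\delta^l$ and $\delta^l_x$ are at distance $l$ from the output, and that the recurrent error $\delta^j$ is at distance $N+1-j$. By Eq.~\eqref{eq:termlimit}, an error term at distance $l$ lies entirely in level $l$.

\subsection{CNNs and RNNs Trained with Local Algorithms}

Theorem~\ref{thm:main} now gives the following.

\begin{corollary}\label{cor:plain}
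In a fully connected network, a CNN, or a many-to-one RNN, let $v$ be an error term at distance $l$ from the output, with nonzero limit. Then, $C_v(T)=0$ for $T<l$, and $C_v(T)=1$ for $T\ge l$.
\end{corollary}

The recursion of Z-IL, run on the unrolled network, delivers the exact error at step $l$. One step earlier, no local algorithm within the budget of Theorem~\ref{thm:main} is even weakly correlated with it.

\section{Residual Networks}

Skip connections in the \emph{forward} network change the answer. Let $y^{l-1}=y^l+\alpha_lW^lf(y^l)$, so that
\[
\delta^l=\delta^{l-1}+\alpha_l f'(y^l)\odot(W^l)^\top\delta^{l-1}.
\]
As before, the forward pass is static and $\delta^0$ is fresh. Put $\lambda_j=\alpha_j^2\,\E f'(Z^{y^j})^2$.

\begin{corollary}\label{cor:res}
We have $C_{\delta^l}(T)^2=\Pr(\xi_1+\dots+\xi_l\le T)$, where the $\xi_j$ are independent Bernoulli variables with means $\lambda_j/(1+\lambda_j)$.
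\end{corollary}

\begin{proof}
Expanding the recursion gives one term \eqref{eq:term} for each set $S\subseteq\{1,\dots,l\}$ of branches. By Eq.~\eqref{eq:termlimit}, its limit lies in $\Hs_{|S|}$ and has squared norm $\prod_{j\in S}\lambda_j$. Distinct sets of the same size give orthogonal limits. If their largest elements differ, the outer Gaussian factors are independent; otherwise, we remove that element and use induction. Hence,
\[
C_{\delta^l}(T)^2=\frac{\sum_{|S|\le T}\prod_{j\in S}\lambda_j}{\prod_{j\le l}(1+\lambda_j)}.\qedhere
\]
\end{proof}

The optimum is attained by error nodes that start from $\varepsilon^l_0=\delta^0$ and follow
\[
\varepsilon^l_t=\delta^0+{\textstyle\sum}_{j\le l}\,\alpha_jf'(y^j)\odot(W^j)^\top\varepsilon^{j-1}_{t-1},
\]
since $\varepsilon^l_T$ is the sum of the terms with $|S|\le T$. This iteration is the highway backpropagation of Fagnou et al.\ \cite{fagnou}, and the expansion into paths goes back to \cite{veit}. What is new is that no local algorithm within our budget does better, for any $T$.

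For large $l$, a fixed cosine in $(0,1)$ takes about $l/2$ steps if $\lambda_j=1$, and about $\ln l$ steps if $\lambda_j=1/j$. It takes a number of steps independent of the depth exactly when $\sum_j\lambda_j/(1+\lambda_j)$ stays bounded.

\section{Networks with a Scalar Output}

Learned direct feedback \cite{casnici,dfp} is most attractive when there are few outputs. For a scalar output, it consists of one vector per layer, which fits into the advice. In a linear network, it can then be essentially exact. We now show what a nonlinearity costs.

This time, the clock starts when the input $y^{\lmax}=s$ arrives. The output is a linear readout of $f(y^1)$ with static weights $a$. Up to a scalar factor, the error terms are $\delta^1=f'(y^1)\odot a$ and those of Eq.~\eqref{eq:bp}. The forward and backward passes deliver $\delta^l$ at step $\lmax+l-2$. Put
\[
\nu_j=\frac{(\E f'(Z^{y^j}))^2}{\E f'(Z^{y^j})^2}.
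\]

\begin{corollary}\label{cor:scalar}
Let $f$ be odd and nonconstant, $1\le l<\lmax$, and $0\le e\le\lmax+l-2$. Then,
\[
C_{\delta^l}(\lmax+l-2-e)^2={\textstyle\prod}_{j=1}^{\min(l,\lceil e/2\rceil)}\nu_j .
\]
\end{corollary}

The proof is in Appendix~\ref{app:scalar}. If $f$ is nonlinear and preserves the variance of a standard Gaussian, all the $\nu_j$ equal some $\nu<1$. An algorithm that finishes within $O(1)$ steps of the forward pass then has squared cosine $O(\nu^{l/2})$, however its feedback vectors were learned. This does not prevent such algorithms from learning, but their deep updates cannot approximate those of BP.

\section{Computational Analysis of Local Algorithms}

Theorem~\ref{thm:main} allows far more bandwidth than a neuron has. For hardware, it is of interest to know where the delay finally disappears. With $b=O(n)$, the units can publish all weights to any fixed precision during preparation, and then approximate a backward pass without any inference step. We show that this amount of communication is necessary.

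We also consider \emph{layer-parallel algorithms}. They are defined like local algorithms, but each weight matrix is held in full by a single processor, and there are no units.

\begin{theorem}\label{thm:band}
Let $v$ be a backward pass with nonzero limit, and let $\epsilon>0$. Consider algorithms without advice that take $T$ inference steps and broadcast $o(n^2)$ bits in total.
\begin{enumerate}
\item[(i)] Every such local algorithm satisfies $\Pr(|\cos(\hat v,v)|>C_v(2T)+\epsilon)\to0$.
\item[(ii)] If the matrices within each term \eqref{eq:term} are held by distinct processors, then every such layer-parallel algorithm satisfies $\Pr(|\cos(\hat v,v)|>C_v(T)+\epsilon)\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:band}. Table~\ref{tb} summarizes the consequences for networks without skip connections.

\begin{table}[h]
\centering
\caption{Inference steps needed for a nonvanishing cosine with an error term at distance $l$ from the output.}\label{tb}
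\smallskip
\begin{tabular}{llc}
\toprule
Algorithm & Communication & Steps\\
\midrule
Local (ANN, CNN, RNN) & at most $n^{1/(6l)}$ bits per unit & $l$\\
Local (ANN, CNN, RNN) & $o(n)$ bits per unit & at least $l/2$\\
One processor per layer (ANN, CNN) & $o(n^2)$ bits in total & $l$\\
Either kind & $O(n^2)$ bits in total & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Attempts to shorten credit assignment include synthetic gradients \cite{jaderberg}, direct feedback \cite{nokland,casnici,dfp}, wave dynamics \cite{pehle}, and modified architectures \cite{prada}. Parallel scans reach logarithmic time by exchanging whole Jacobians \cite{wang}, which is the quadratic regime of Table~\ref{tb}. On the negative side, Zahid et al.\ \cite{zahid} show that several variants of predictive coding are no faster than BP. To our knowledge, earlier lower bounds on this delay concern specific update rules, or assume that only adjacent layers communicate.

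The closest mathematical results show that approximate message passing is optimal among first-order methods \cite{celentano} and among low-degree polynomials \cite{wein}. Our levels are related to the tree expansions of \cite{wein,jones}. Those works restrict the form of the computation, whereas we restrict only the communication.

Our model is a broadcast congested clique \cite{drucker}, where the fact that both endpoints know each edge is a recognized obstacle to lower bounds \cite{assadi}. The proof adapts three known ideas: the round-by-round induction for pointer chasing \cite{nisan}, color coding \cite{alon}, and conditioning on a random fraction of the variables \cite{montanari}.

\section{Conclusion}

In this paper, we have determined how closely a local algorithm can follow BP in a given time on a wide network. The answer is set by the forward architecture. Without skip connections, Z-IL is already optimal. With them, it is optimal to sum over short paths. Additional feedback wiring does not improve on either, within our communication budgets.

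The results have limits. The depth is fixed as the width grows, and the weights are Gaussian, as at initialization. Learned feedback that carries $\Omega(n^2)$ bits about other units' weights is not covered; it cannot be, as long as the units have unlimited resources. Finally, we do not know whether the factor of two in Theorem~\ref{thm:band}(i) can be removed.

\begin{thebibliography}{99}\small
\bibitem{alon} N. Alon, R. Yuster, and U. Zwick. Color-coding. \emph{J. ACM}, 42, 1995.
\bibitem{assadi} S. Assadi, G. Kol, and Z. Zhang. Rounds vs communication tradeoffs for maximal independent sets. \emph{FOCS}, 2022.
\bibitem{casnici} D. Casnici, M. Lefebvre, J. Dauwels, and C. Frenkel. Accelerated predictive coding networks via direct Kolen--Pollack feedback alignment. arXiv:2602.15571, 2026.
\bibitem{celentano} M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
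\bibitem{drucker} A. Drucker, F. Kuhn, and R. Oshman. On the power of the congested clique model. \emph{PODC}, 2014.
\bibitem{fagnou} E. Fagnou, P. Caillon, B. Delattre, and A. Allauzen. Accelerated training through iterative gradient propagation along the residual path. \emph{ICLR}, 2025.
\bibitem{gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97, 1975.
\bibitem{innocenti} F. Innocenti, E. M. Achour, and R. Bogacz. On the infinite width and depth limits of predictive coding networks. \emph{ICML}, 2026.
\bibitem{jaderberg} M. Jaderberg et al. Decoupled neural interfaces using synthetic gradients. \emph{ICML}, 2017.
\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{jones} C. Jones and L. Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881, 2024.
\bibitem{dfp} Learning to backpropagate via coupled direct feedback dynamics. arXiv:2612.16729, 2026.
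\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 19, 2008.
\bibitem{wein} A. Montanari and A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996, 2022.
\bibitem{nisan} N. Nisan and A. Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 22, 1993.
\bibitem{nokland} A. N{\o}kland. Direct feedback alignment provides learning in deep neural networks. \emph{NeurIPS}, 2016.
\bibitem{pehle} C. Pehle and J.-J. Slotine. Unlocked backpropagation using wave scattering. arXiv:2602.10461, 2026.
\bibitem{prada} B. Prada, S. Matsumoto, and A. A. Mali. SpatialPC: Deep computation with sublinear local credit propagation. arXiv:2610.36139, 2026.
\bibitem{rao} R. P. N. Rao and D. H. Ballard. Predictive coding in the visual cortex. \emph{Nature Neuroscience}, 2, 1999.
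\bibitem{salvatori} T. Salvatori, Y. Song, T. Lukasiewicz, R. Bogacz, and Z. Xu. Predictive coding can do exact backpropagation on convolutional and recurrent neural networks. arXiv:2103.03725, 2021.
\bibitem{song} Y. Song, T. Lukasiewicz, Z. Xu, and R. Bogacz. Can the brain do backpropagation? \emph{NeurIPS}, 2020.
\bibitem{talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem{veit} A. Veit, M. Wilber, and S. Belongie. Residual networks behave like ensembles of relatively shallow networks. \emph{NeurIPS}, 2016.
\bibitem{wang} S. Wang, Y. Bai, and G. Pekhimenko. BPPSA: Scaling back-propagation by parallel scan algorithm. \emph{MLSys}, 2020.
\bibitem{whittington} J. C. R. Whittington and R. Bogacz. An approximation of the error backpropagation algorithm in a predictive coding network with local Hebbian synaptic plasticity. \emph{Neural Computation}, 29, 2017.
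\bibitem{yang} G. Yang. Tensor programs III: Neural matrix laws. arXiv:2009.10685, 2020.
\bibitem{zahid} U. Zahid, Q. Guo, and Z. Fountas. Predictive coding as a neuromorphic alternative to backpropagation: A critical evaluation. \emph{Neural Computation}, 35, 2023.
\end{thebibliography}

\appendix

\section{Proof of the Speed Limit}\label{app:main}

In the lower bounds, we may fix the shared randomness at its best value, so all algorithms are deterministic. We write $H$ for entropy and $\MI$ for mutual information, and we identify $\sigma$-fields that differ by null sets.

\subsection{Broadcast Vectors and Chains}

We define classes $\Ps_t$ of program vectors with finitely many values. In each case, the $i$-th entry of the vector is a fixed function of finitely many arguments of the following kinds, where $c$ is a constant.
\begin{itemize}
\item For $\Ps_{-1}$, which is defined recursively: thresholded coordinates of $a_i$, entries $x_i$, and bits $\one\{(Ax)_i>c\}$, with $x\in\Ps_{-1}$.
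\item For $\Ps_0$: thresholded coordinates of $s_i$, and entries $x_i$ with $x\in\Ps_{-1}$.
\item For $\Ps_t$ with $t\geq1$: entries $x_i$ and bits $\one\{(Ax)_i>c\}$, with $x\in\Ps_{t-1}$.
\end{itemize}
Using $O(1)$ bits per unit, a vector in $\Ps_{-1}$ can be made public during preparation, and a vector in $\Ps_t$ by inference step $t$.

The \emph{color} of unit $i$ is the standard normal distribution function applied to the first coordinate of $a_i$. It is uniform on $(0,1)$. For a half-open interval $J$, let $\one_J$ indicate that the color lies in $J$, both for vectors and in the limit. Multiplication by $\one_J$ preserves every $\Hs_t$ and every $\Ps_t$.

For $t\ge1$, let $\Ps_t^J$ consist of the vectors in $\Ps_t$ whose bits $\one\{(Ax)_i>c\}$ in the last step use only vectors $x$ with $\one_J\odot x=0$. Let $\F_t^J$ be generated by $\F_{t-1}$ and all $G_A(h)$ with $h\in\Hs_{t-1}$ and $\one_Jh=0$.

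A \emph{chain} of length $t$ is a program vector $p_t$ of the form
\begin{equation}\label{eq:chain}
q_0=\one_{J_0}\odot\chi(s),\qquad p_r=d_r\odot q_r,\qquad q_{r+1}=\one_{J_{r+1}}\odot A_{r+1}p_{r}.
\end{equation}
Here, the intervals $J_0,\dots,J_t$ are pairwise disjoint, and $\chi$ is polynomially bounded with $\E\chi(s)=0$. The \emph{gains} satisfy $d_0\in\Ps_{-1}$ and $d_r\in\Ps_r^{J_{r-1}}$ for $r\ge1$.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We prove two claims about the limit space, and then apply Lemma~\ref{lem:chain} below.

\medskip\noindent\textbf{Claim 1: }The limits of $\Ps_t$ are dense in $L^2(\F_t)$, and those of $\Ps^J_t$ are dense in $L^2(\F^J_t)$.

\smallskip\noindent
Functions of finitely many threshold bits are dense in the $L^2$ space of the $\sigma$-field that the thresholded variables generate. So, it suffices to identify this $\sigma$-field.

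Let $t\geq1$. By induction, the $Z^x$ with $x\in\Ps_{t-1}$ are dense in $L^2(\F_{t-1})$, and hence generate $\F_{t-1}$. The variable $G^*_{A^\top}Z^x$ is $\F_{t-1}$-measurable. Adjoining $\hat AZ^x$ is therefore the same as adjoining $G_A(Z^x)$. This generates $\F_t$, or $\F^J_t$ if $x$ must vanish on $J$.

For $t=-1$, apply the same induction to $\mathcal S_0\subseteq\mathcal S_1\subseteq\cdots$, noting that $G_A^*$ preserves each $L^2(\mathcal S_r)$. The case $t=0$ follows directly.

\medskip\noindent\textbf{Claim 2: }For $t\ge1$, the closed span of the limits of chains of length $t$ contains $\Hs_t$.

\smallskip\noindent
Call $z_t$ a \emph{path} of length $t$ if
\[
z_0=\one_{J_0}d_0\chi(s),\qquad z_r=\one_{J_r}d_r\,G_{A_r}(z_{r-1}).
\]
Here, the intervals are arbitrary, $d_0$ is bounded and $\F_{-1}$-measurable, and $d_r$ is bounded and $\F_r^{J_{r-1}}$-measurable. A path is \emph{simple} if its intervals are pairwise disjoint. Since $z_{r-1}$ is supported on $J_{r-1}$, induction gives
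\begin{equation}\label{eq:indep}
G_{A_r}(z_{r-1})\text{ is independent of }\F_r^{J_{r-1}},\qquad\text{and}\qquad z_r\in\Hs_r .
\end{equation}

\emph{(1) Paths of length $t$ span a dense subspace of $\Hs_t$.} This is clear for $t=0$. For $t\ge1$, the Wiener chaos decomposition \cite{janson} shows that $\Hs_t$ is spanned by the variables
\[
e\cdot{:}\,G_{A_1}(h_1)\cdots G_{A_u}(h_u)\,{:}\qquad\text{with }e\in L^2(\F_{t-1}),\ h_i\in\Hs_{t-1},\ u\ge1,
\]
where the colons denote the Wick product.

Cut $(0,1]$ into $K$ equal intervals, and expand each $h_i$ as $\sum_J\one_Jh_i$. The Wick product is a bounded linear function of $h_1\otimes\cdots\otimes h_u$, and $\max_J\|\one_Jh_i\|\to0$ as $K\to\infty$. Hence, the sum of the terms in which some interval repeats tends to zero.

In each remaining term, the factors are independent, so the Wick product is an ordinary product. The term thus equals $d\,G_{A_1}(\one_Jh_1)$, with $d\in L^2(\F_t^J)$ independent of the second factor. Approximate $d$ by bounded variables, and $h_1$ by linear combinations of paths. Multiplying a path by $\one_J$ shrinks its last interval to some $J'\subseteq J$, and $\F^J_t\subseteq\F^{J'}_t$. We therefore obtain linear combinations of paths of length $t$.

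\emph{(2) Each path is a limit of sums of simple paths with the same gains and symbols.} For $c\in\{1,\dots,K\}^{t+1}$, let $z_t^c$ be the path in which each $J_r$ is intersected with the $c_r$-th of the $K$ intervals. Then, $z_t=\sum_cz_t^c$. Let $J^c_r$ be the intersected interval. The independence in \eqref{eq:indep} holds jointly for all arguments supported on $J_{r-1}$, so
\[
\E[z_r^cz_r^{c'}]=\E[\one_{J^c_r}\one_{J^{c'}_r}d_r^2]\;\E[z^c_{r-1}z^{c'}_{r-1}].
\]
Thus, the $z_t^c$ are orthogonal, with squared norms $O(K^{-t-1})$. Only $O(K^t)$ tuples have a repeated entry, and all other tuples give simple paths.

\emph{(3) A simple path satisfies $z_r=\one_{J_r}d_r\hat A_rz_{r-1}$.} We have to show that $\one_{J_r}G^*_{A_r^\top}z_{r-1}=0$. For $r=1$, the adjoint vanishes on $\Hs_0$. For $r\ge2$, take any $h\in\Hs_{r-2}$ supported on $J_r$. As $J_r$ and $J_{r-2}$ are disjoint, $G_{A_r^\top}(h)$ is $\F_{r-1}^{J_{r-2}}$-measurable. By \eqref{eq:indep}, it is orthogonal to $z_{r-1}$, as required.

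\emph{(4) Simple paths can be approximated by limits of chains.} The operators $\hat A_r$ are bounded. Hence, the recursion in (3) is continuous under uniformly bounded $L^2$ convergence of the gains. By Claim~1 and clipping, we can approximate $d_0$ from $\Ps_{-1}$, and $d_r$ from $\Ps_r^{J_{r-1}}$, in this sense. With these gains, the recursion computes the limit of a chain, by Eq.~\eqref{eq:limit}. This proves Claim~2.

\medskip
For part (ii), use Claim~1 to choose $\hat v\in\Ps_T$ whose limit is close to $\E[Z^v\mid\F_T]$, and apply Eq.~\eqref{eq:master}. If $C_v(T)=0$, take $\hat v=0$.

For part (i), note that $Z^v-\E[Z^v\mid\F_T]$ lies in $\Hs_{T+1}\oplus\dots\oplus\Hs_k$. Fix $\epsilon'>0$. By Claim~2, there is a finite linear combination $p$ of chains with lengths in $\{T+1,\dots,k\}$ such that
\[
\|Z^v-Z^p\|_{L^2}\le\|\E[Z^v\mid\F_T]\|_{L^2}+\epsilon'.
\]
Scale a nonzero output so that $|\hat v|^2=n$. Then, $|\langle\hat v,v\rangle|/n\le|v-p|/\sqrt n+|\langle\hat v,p\rangle|/n$. The first term converges to $\|Z^v-Z^p\|_{L^2}$ by Eq.~\eqref{eq:master}. The second tends to zero in probability by Lemma~\ref{lem:chain}. Since $|v|/\sqrt n\to\|Z^v\|_{L^2}$ and $\epsilon'$ is arbitrary, part (i) follows.
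\end{proof}

\begin{lemma}\label{lem:chain}
Let $p_t$ be a chain of length $1\le t\le k$, and let $\zeta=1/(6k)$. Consider a local algorithm with at most $t-1$ inference steps, $b=O(n^\zeta)$, $\sigma^2\ge n^{-\zeta}$, and $|\hat v|^2\le n$. Then, $\E\langle\hat v,p_t\rangle^2=o(n^2)$.
\end{lemma}

\begin{proof}
Rescale the gains so that their entries lie in $[-1,1]$. Extend the algorithm to $t-1$ steps, in which it also broadcasts each gain $d_r$ with $r<t$ in step $r$, together with all the vectors from which $d_0,\dots,d_t$ are built. This costs $O(1)$ bits per unit.

Let $\tau_r$ consist of the advice $F$ and all messages up to inference step $r$. Both $\tau_{-1}$ and $\tau_0$ denote the advice and the preparation. We have $H(\tau_r)=O(n^{1+\zeta})$.

Let $N_r$ be the set of units with color in $J_r$. Let $B_0$ be the matrix with rows $s_j$, for $j\in N_0$. For $r\geq 1$, let $B_r$ be the submatrix of $A_r$ with rows $N_r$ and columns $N_{r-1}$, so that $q_r=B_rp_{r-1}$. Since the $N_r$ are disjoint, these blocks have no entry in common, and they are independent given $a$. Write $B_{-r}$ for $a$ together with all weights and fresh seeds outside $B_r$. We use three facts.
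\begin{enumerate}
\item[(F1)] For $r\ge1$, a unit in $N_r$ sees only its own row of $B_r$, and a unit in $N_{r-1}$ sees only its own column. No other unit sees any entry of $B_r$.
\item[(F2)] The entries of $d_r$ on $N_r$ are functions of $(B_{-r},\tau_{r-1})$. Indeed, $d_0$ is fixed by the preparation, and the products that define $d_r\in\Ps_r^{J_{r-1}}$ skip the units in $N_{r-1}$.
\item[(F3)] Let $\beta=\log n$, and let $[\,\cdot\,]$ clip each entry to $[-\beta,\beta]$. All moments of $|q_r|/\sqrt n$ are bounded. All moments of $|q_r-[q_r]|/\sqrt n$ tend to zero. The same holds for $p_r$.
\end{enumerate}
For (F3), recall that $\Pr(\|A\|_{\mathrm{op}}>2+u)\le e^{-nu^2/2}$, which gives the moment bounds. Next, $|q_r-[q_r]|^2\le\beta^{-2}\sum_jq_{r,j}^4$, which is $o(n)$ in probability by Eq.~\eqref{eq:master}. The moment bounds upgrade this to convergence of all moments.

An \emph{$x$-sample} of a set contains each of its elements independently with probability $x$. Inside conditional expectations and mutual informations, samples are treated as fixed sets, and we average over them afterwards. For an $x$-sample $U$ and any set function $\phi$, Russo's formula states that
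\begin{equation}\label{eq:russo}
-\tfrac{d}{dx}\E\,\phi(U)={\textstyle\sum}_j\E\big[\phi(U\setminus j)-\phi(U\cup j)\big].
\end{equation}
We measure how predictable $q_r$ is by
\[
\rho_r(x)=\frac1n\,\E\sum_{j\in N_r}\E\big[q_{r,j}\bigm| B_{-r},\,\tau_{r-1},\text{ the rows of $B_r$ outside }U\cup j\big]^2,
\]
where $U$ is an $x$-sample of $N_r$. This quantity is nonincreasing in $x$.

Put $\eta_r=\frac12n^{-3\zeta(t-r)}$. We prove by induction that $\rho_r(\eta_r)\to0$ for all $r\le t$.

\medskip\noindent\emph{Base case.} The variable $\chi(s_j)$ is centered and independent of the conditioning, so $\rho_0=0$.

\medskip\noindent\emph{Induction step.} Let $r<t$, and abbreviate
\[
X=B_r,\quad Y=B_{r+1},\quad p=p_r,\quad q=q_{r+1}=Yp,\quad p'=[p],\quad \eta=\eta_r,\quad \eta'=\eta_{r+1}.
\]
Subscripts of $X$ and $Y$ select rows, a minus sign selects the complementary rows, and $Y^j$ is column $j$. Let $\B$ consist of $\tau_{r-1}$ and all seeds and weights outside $X$ and $Y$.

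By (F1), the messages of step $r$ are of three kinds.
\begin{itemize}
\item The messages of $N_{r+1}$, jointly denoted by $\omega$, are functions of $(\B,Y)$.
\item The message $m_j$ of a unit $j\in N_r$ is a function of $(\B,X_j,Y^j)$.
\item All other messages are functions of $(\B,X)$.
\end{itemize}
For $r=0$, all these messages are empty. Put $O_j=(X_j,m_j)$, and note that $p_j$ is a function of $(\B,O_j)$. For $U\subseteq N_r$ and $V\subseteq N_{r+1}$, define
\[
\G(U,V)=(\B,\ \omega,\ O_{-U},\ Y_{-V}).
\]
Then, $\G(\emptyset,V)$ generates the same $\sigma$-field as $(B_{-(r+1)},\tau_r,Y_{-V})$.

Draw $x$ uniformly from $[\eta,2\eta]$, and $y$ uniformly from $[\eta'/2,\eta']$. Let $U$ be an $x$-sample of $N_r$, and let $V$ be a $y$-sample of $N_{r+1}$. For a random vector $w$, which may depend on $U$ and $V$, set
\[
\|w\|_*^2=\E\big[\,|w_V|^2/(yn)\big].
\]
Conditional expectations contract this norm. If $w$ does not depend on $y$ and $V$, then $\|w\|_*^2=\E|w|^2/n$. By the monotonicity of $\rho_{r+1}$,
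\begin{equation}\label{eq:goal}
\rho_{r+1}(\eta')\le\big\|\E[q\mid\G(\emptyset,V)]\big\|_*^2 .
\end{equation}
We first bound the prediction when the senders in $U$ are hidden.

\medskip\noindent\textbf{Claim A: }The vector $M(U)=\E[Y_Vp'\mid\G(U,V)]$ satisfies $\|M(U)\|_*\to0$.

\smallskip\noindent
For $j\in N_r$, let $\bar p_j=\E[p'_j\mid\B,Y,X_{-(U\cup j)}]$. By (F2), (F3), and the induction hypothesis,
\[
\E|\bar p|^2/n\le2\rho_r(\eta)+2\,\E|p-p'|^2/n\to0 .
\]
The vector $\bar p$ does not depend on $V$, and its entries are at most $\beta$ in absolute value. Splitting according to whether $\|Y\|_{\mathrm{op}}\le3$ therefore gives $\|Y\bar p\|_*\to0$.

Both $M(U\cup j)$ and $Y^j$ are functions of $(\B,Y,X_{-(U\cup j)})$. Hence,
\[
\E\big[\langle M(U\cup j),Y_V^j\rangle\,(p'_j-\bar p_j)\big]=0 .
\]
Put $\Delta_j=M(U)-M(U\cup j)$. For fixed $U$ and $V$, we obtain
\begin{equation}\label{eq:cavity}
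\E|M(U)|^2=\E\langle M(U),Y_Vp'\rangle=\E\langle M(U),Y_V\bar p\rangle+\E\sum_{j\in N_r}\langle\Delta_j,Y_V^j\rangle(p'_j-\bar p_j).
\end{equation}
Let $e_j=\Delta_j/|\Delta_j|$, with $e_j=0$ if $\Delta_j=0$. We bound the lengths $|\Delta_j|$ and the projections $\langle e_j,Y_V^j\rangle$ separately.

For the lengths, let $\phi(U)=\E|M(U)|^2$. This function is nonincreasing in $U$ and takes values in $[0,\E|Y_Vp'|^2]$. By the orthogonality of martingale increments, $\E|\Delta_j|^2=\phi(U)-\phi(U\cup j)$. Integrate Eq.~\eqref{eq:russo} over $x\in[\eta,2\eta]$, and average over $V$ for fixed $y$. This gives
\[
\E{\textstyle\sum}_j|\Delta_j|^2\le\E|Y_Vp'|^2/\eta=O(yn/\eta).
\]

For the projections, note that $\G(U,V)$ is a function of $\tau_r$ and the seeds and weights outside $Y_V$. Hence, the conditional law of $Y_V$ given $\G(U,V)$ has expected relative entropy at most $H(\tau_r)$ with respect to its Gaussian prior. The $e_j$ are $\G(U,V)$-measurable. For fixed $e_j$, the exponential of $\frac n4\sum_j\langle e_j,Y_V^j\rangle^2$ has prior mean at most $2^{n/2}$. The inequality $\E_\mu h\le D(\mu\|\pi)+\log\E_\pi e^h$ thus gives
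\[
\E{\textstyle\sum}_j\langle e_j,Y_V^j\rangle^2\le4H(\tau_r)/n+2=O(n^\zeta).
\]

We now apply Cauchy--Schwarz to Eq.~\eqref{eq:cavity}, use $|p'_j-\bar p_j|\le2\beta$, divide by $yn$, and average over $y$:
\[
\|M(U)\|_*^2\le\|M(U)\|_*\,\|Y\bar p\|_*+O\Big(\beta\sqrt{n^\zeta/(\eta\eta'n)}\Big).
\]
Since $\eta\eta'\ge\frac14n^{-3\zeta(2k-1)}=\frac14n^{3\zeta-1}$, the last term is $O(\beta n^{-\zeta})$. This proves Claim~A.

\medskip\noindent\textbf{Claim B: }The information $K(U)=\MI(Y;O_U\mid\B,\omega,O_{-U})$ satisfies $\E K(U)=O(\eta\,n^{1+2\zeta})$.

\smallskip\noindent
For $r=0$, the seeds $O_U$ are independent of the other variables, and $K(U)=0$. For $r\ge1$, let $R$ denote all seeds and weights outside $X_U$ and $Y$, and let $m=(m_j)_{j\in N_r}$. By the chain rule,
\[
K(U)\le H(m_U)+\MI(Y;X_U\mid R,\tau_{r-1},\omega,m).
\]
Start from $\MI(Y;X_U\mid R,F)$, and add the messages to the conditioning in chronological order. By (F1), a unit outside $U$ sees at most one of $X_U$ and $Y$. Given the current conditioning, its message is a function of that variable alone, so it cannot increase the mutual information. A message from $U$ increases it by at most its length. Since $X_U$ and $Y$ are independent given $R$, we also have $\MI(Y;X_U\mid R,F)\le\MI(F;X_U\mid R,Y)$. Hence,
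\[
K(U)\le2|U|b+\MI(F;X_U\mid R,Y).
\]

To bound the last term, write $w$ and $\tilde w$ for the entries of all the $W^j$ and $\widetilde W^j$, scaled to unit variance. For each value $g$ of the advice, $h_g(w)=\Pr(F=g\mid a,w)$ is a Gaussian convolution, and
\[
\nabla\log h_g(w)=\E[\tilde w\mid a,w,F=g]/\sigma .
\]
The Gaussian logarithmic Sobolev inequality \cite{gross} states that $\mathrm{Ent}(h)\le\frac12\E[h|\nabla\log h|^2]$. Applying it in the coordinates of $X_U$ and summing over $g$ gives
\[
\MI(F;X_U\mid R,Y)\le\frac1{2\sigma^2}\,\E\big|\E[\tilde w_U\mid a,w,F]\big|^2,
\]
where $\tilde w_U$ consists of the noise entries at the positions of $X_U$.

The relative entropy of a law with respect to a standard Gaussian is at least half the squared norm of its mean. Thus, $\E|\E[\tilde w\mid a,w,F]|^2\le2H(F)\le2nb$. Each row lies in $U$ with probability $x\le2\eta$, and so $\E K(U)\le2\eta nb(2+\sigma^{-2})$. This proves Claim~B.

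\medskip
We now reveal the hidden senders. Let $q^U=[\,Y(\one_{N_r\setminus U}\odot p')\,]$. Clipping is a contraction, so
\[
|q-q^U|\le|q-[q]|+\|Y\|_{\mathrm{op}}\big(|p-p'|+|p_U|\big).
\]
By (F3) and $\eta\to0$, both $\|q-q^U\|_*$ and $\|q-Yp'\|_*$ tend to zero. Together with Claim~A, this gives
\begin{equation}\label{eq:hidden}
\big\|\E[q^U\mid\G(U,V)]\big\|_*\to0 .
\end{equation}
Given $\G(U,V)$, the entry $q^U_i$ is a function of the row $Y_i$ with values in $[-\beta,\beta]$. Pinsker's inequality therefore gives
\[
\big\|\E[q^U\mid\G(\emptyset,V)]-\E[q^U\mid\G(U,V)]\big\|_*^2\le\frac{2\beta^2}n\,\E\sum_{i\in N_{r+1}}\MI\big(Y_i;O_U\bigm|\G(U,V\cup i)\big).
\]
Let $\phi(V)=\MI(Y_{-V};O_U\mid\B,\omega,O_{-U})$, which lies in $[0,K(U)]$. By the chain rule, the $i$-th summand equals $\phi(V\setminus i)-\phi(V\cup i)$. Integrating Eq.~\eqref{eq:russo} over $y\in[\eta'/2,\eta']$ and using Claim~B, we bound the right-hand side by
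\[
\frac{4\beta^2\,\E K(U)}{\eta'n}=O(\beta^2n^{-\zeta}).
\]
With Eqs.~\eqref{eq:goal} and~\eqref{eq:hidden}, and $\|q-q^U\|_*\to0$, this shows that $\rho_{r+1}(\eta')\to0$. The induction is complete.

\medskip
It remains to deduce the lemma from $\rho_t(1/2)\to0$. Let $u_j=\hat v_jd_{t,j}$ for $j\in N_t$. By (F2), $u$ is a function of $(B_{-t},\tau_{t-1})$, and $|u|^2\le n$. For $U\subseteq N_t$, put $S_U=\frac1n\sum_{j\in U}u_jq_{t,j}$. Then, $S_{N_t}=\langle\hat v,p_t\rangle/n$. For a $\frac12$-sample $U$,
\[
\E S_{N_t}^2=4\,\E[S_US_{N_t\setminus U}]+n^{-2}\,\E{\textstyle\sum}_ju_j^2q_{t,j}^2 .
\]
The second term is at most $\E\max_jq_{t,j}^2/n$, which tends to zero by (F3). In the first term, $S_{N_t\setminus U}$ is determined by $B_{-t}$, $\tau_{t-1}$, and the rows of $B_t$ outside $U$. We may thus replace each $q_{t,j}$ in $S_U$ by its conditional expectation given these variables. By Cauchy--Schwarz, the first term is then $O(\rho_t(1/2)^{1/2})$.
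\end{proof}

\section{Proof of the Bound for Subquadratic Communication}\label{app:band}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
By Eq.~\eqref{eq:termlimit}, the terms of $v$ with at most $t$ matrices have total limit $\E[Z^v\mid\F_t]$. Scale the output so that $|\hat v|^2\le n$. As in the proof of Theorem~\ref{thm:main}, it suffices to approximate each longer term by program vectors whose inner product with $\hat v$ is $o(n)$ in probability. By Claim~1, we may take all gains in $\Ps_{-1}$. In either model, these gains can be made public during preparation with $O(n)$ more bits.

For (ii), take a term with $t>T$ matrices. Apply Lemma~\ref{lem:rect} with $Y_r=A_r$ and with the gains as the matrices $\Pi_r$.

For (i), take a term with $t>2T$ matrices. Its limit is a path with static gains. By parts (2)--(4) of Claim~2, we can approximate it by sums of chains of length $t$ with gains in $\Ps_{-1}$ and $\chi(s)=s'$. In such a chain, no unit sees two of the odd blocks $B_1,B_3,\dots$, by (F1). There are $\lceil t/2\rceil>T$ of them. Condition on $a$, and apply Lemma~\ref{lem:rect} to these blocks, absorbing the gains and the even blocks into the matrices $\Pi_r$.
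\end{proof}

\begin{lemma}\label{lem:rect}
Let $Y_1,\dots,Y_u$ be submatrices of the symbols with no entry in common, such that no unit or processor sees two of them. Let $\Pi_1,\dots,\Pi_{u+1}$ be functions of $a$, $\tau_0$, and the remaining weights, with operator norms bounded in probability. Put $q_0=s'$ and $q_r=Y_r\Pi_rq_{r-1}$. Consider an algorithm without advice that takes at most $u-1$ inference steps, broadcasts $o(n^2)$ bits, and has $|\hat v|^2\le n$. Then, $\langle\hat v,\Pi_{u+1}q_u\rangle=o(n)$ in probability.
\end{lemma}

\begin{proof}
All asymptotic statements in this proof hold in probability. Let $R$ consist of all seeds and weights outside the blocks. Given $R$ and the earlier messages, each message constrains at most one block. Hence, the blocks are conditionally independent given $(R,\tau_r)$.

We show by induction that
\[
q_r=c_rg_r+o(\sqrt n),
\]
where $c_r=O(1)$ is a random scalar, and $g_r$ is a standard Gaussian vector. For $r\ge1$, we require $g_r$ to be independent of $R$, $\tau_{r-1}$, and the blocks other than $Y_r$, taken together. For $r=0$, take $g_0=s'$, which is independent of $a$, $\tau_0$, and all weights.

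Let $\mu$ be the conditional law of $Y_{r+1}$ given $(R,\tau_r)$. For $r\ge1$, it is determined by $R$, $\tau_{r-1}$, and the messages that the holders of $Y_{r+1}$ send in step $r$. It is thus a function of $(R,\tau_{r-1},Y_{r+1})$. For $r=0$, it does not depend on $s$.

Talagrand's inequality \cite{talagrand} states that $W_2(\mu,\pi)^2\le\frac2nD(\mu\|\pi)$, where $\pi$ is the law of independent $N(0,1/n)$ entries and $W_2$ is the Wasserstein distance. Using fresh randomness, draw a matrix $Y'$ from the optimal coupling of $\mu$ and $\pi$, given $Y_{r+1}$. This matrix has three properties.
\begin{itemize}
\item The difference $E=Y_{r+1}-Y'$ satisfies $\E\|E\|_F^2\le2H(\tau_r)/n=o(n)$, and $\|E\|_{\mathrm{op}}=O(1)$.
\item The pair $(E,\Pi_{r+1})$ is independent of $g_r$.
\item The matrix $Y'$ has law $\pi$ given $R$, $\tau_r$, and the blocks other than $Y_{r+1}$.
\end{itemize}

Put $p=\Pi_{r+1}q_r$. Given $(E,\Pi_{r+1})$, the mean of $|E\Pi_{r+1}g_r|^2$ is $\|E\Pi_{r+1}\|_F^2=o(n)$. By the induction hypothesis, it follows that $|Ep|=o(\sqrt n)$.

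The vector $p$ is a function of the variables in the third property. Hence, $Y'p=(|p|/\sqrt n)\,g_{r+1}$, where $g_{r+1}$ is standard Gaussian and independent of those variables. Since $q_{r+1}=Y'p+Ep$, this completes the induction.

Finally, $\Pi_{u+1}^\top\hat v$ is a function of $(R,\tau_{u-1})$ with norm $O(\sqrt n)$. Its inner product with $g_u$ is therefore $O(\sqrt n)$, and its inner product with $q_u$ is $o(n)$.
\end{proof}

\section{Proof of the Formula for a Scalar Output}\label{app:scalar}

\begin{proof}[Proof of Corollary~\ref{cor:scalar}]
The forward pass uses no transposes, so $Z^{y^l}=G_{W^{l+1}}(f(Z^{y^{l+1}}))$. Since $f$ is odd, it maps centered Gaussians to centered variables. By induction from the input, $Z^{y^l}$ is a nondegenerate centered Gaussian that is $\F_{\lmax-l}$-measurable and independent of $\F_{\lmax-l-1}$.

For the backward pass, we claim that
\[
Z^{\delta^l}=f'(Z^{y^l})\,g^l,\qquad\text{where } g^1=a\text{ and } g^l=G_{(W^l)^\top}(Z^{\delta^{l-1}}).
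\]
Indeed, $g^{l-1}$ is centered and independent of the process $G_{W^l}$, which determines $Z^{y^{l-1}}$. So, the term $G^*_{W^l}Z^{\delta^{l-1}}$ in Eq.~\eqref{eq:limit} vanishes.

Set $\F_T=\F_{-1}$ for $T<-1$. For $l\ge2$, the construction of the levels gives
\[
\E[g^l\mid\F_T]=G_{(W^l)^\top}\big(\E[Z^{\delta^{l-1}}\mid\F_{T-1}]\big).
\]
This variable is independent of $Z^{y^l}$, and the remainder $g^l-\E[g^l\mid\F_T]$ is independent of $(\F_T,Z^{y^l})$. Furthermore, $Z^{y^l}$ is $\F_T$-measurable if $T\ge\lmax-l$, and independent of $\F_T$ otherwise. Hence,
\[
C_{\delta^l}(T)^2=C_{\delta^{l-1}}(T-1)^2\cdot
\begin{cases}1&\text{if }T\ge\lmax-l,\\ \nu_l&\text{otherwise.}\end{cases}
\]
For $l=1$, the same formula holds with the first factor equal to $1$, because $a$ is static.

Unrolling this recursion, the factor $\nu_j$ with $j\le l$ appears exactly when $T-(l-j)<\lmax-j$. For $T=\lmax+l-2-e$, this condition reads $2j<e+2$, that is, $j\le\lceil e/2\rceil$.
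\end{proof}

\end{document}
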